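# Learning a grammar of themes from scrambled baskets in polynomial time

Claude

*Autonomous unpublished manuscript*

**Summary.** A basket of items may be assembled hierarchically, with small groups nested inside larger ones. We model the hierarchy by a probabilistic context-free grammar and observe only the item counts of each basket. We show that the law of the hidden unordered parse tree can still be learned efficiently, for binary grammars whose root and lexical matrices have full rank (so the number $k$ of categories is at most the number of items). The key fact is that the Legendre transform of the basket generating function is rational. Given exact access to the generating polynomials of baskets with at most $2k+1$ items, we recover every grammar that meets an explicit regularity condition, and hence almost every such grammar, in polynomially many arithmetic operations. Given a sample, a convex estimator needs polynomial time and sample size for subcritical grammars that are incoherent and polynomially well conditioned. We prove that large dense random grammars with a common branching probability below $1/2$ satisfy these assumptions. The estimator uses baskets of at most four items, and three would not suffice.

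*Keywords*: Context-free grammar; Determinantal representation; Market basket analysis; Method of moments; Nuclear norm; Theme dictionary model

## 1. Introduction

Transaction records, prescriptions and bags of words tell us which items occurred together, but not how the items were grouped. The theme dictionary model of Deng *et al.* (2014) explains a basket as the sum of independently selected groups, called themes. Those authors removed the character order from the sentences of a Chinese novel and still obtained sensible parses. They ended by suggesting that a context-free grammar might organize the themes into a hierarchy.

This suggestion raises a basic question: can a hierarchy be learned, at a reasonable cost, from data that have no order? Table 1 shows the difficulty. The frequency of a basket reveals only the sum of the probabilities of its parses, and the number of parses grows superexponentially with its size. The list of possible baskets is of little help, since the same list can always be produced by a finite state grammar (Parikh, 1966).

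**Table 1.** Three parses of one basket

| *Parse* | *Inner theme* | *Observation* |
|---|---|---|
| ((bread, butter), tea) | bread, butter | bread, butter, tea |
| ((bread, tea), butter) | bread, tea | bread, butter, tea |
| ((butter, tea), bread) | butter, tea | bread, butter, tea |

The closest work on learning grammars without annotated trees relies on word order. Hsu *et al.* (2012) found numerically that the parameters of a general probabilistic context-free grammar are not identifiable, and gave a moment estimator for a subclass with factorized rules. Bailly *et al.* (2013) formulated learning as low rank matrix completion. Clark and Fijalkow (2020) obtained consistent estimators under conditions that include a private word for every category. Parley *et al.* (2026) studied synthetic grammars of uniform depth. We know of no earlier polynomial guarantee for learning the tree law of an unfactorized grammar from scrambled data.

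We give two such guarantees. Both come from the observation that a Legendre transform turns the nonlinear equations of a grammar into the inverse of a symmetric linear matrix. With exact input, this matrix can be reconstructed by adapting the contact curve method of Dixon (1902). With noisy input, we use only the quartic term of the transform, which is a signed sum of $k$ squares of quadratic forms in $k$ variables.

For $k\ge4$, a generic sum of this kind is unique up to an orthogonal transformation (Ottaviani and Teixeira Turatti, 2024), but uniqueness does not supply an algorithm. The decomposition algorithms of Bafna *et al.* (2022) concern higher powers, and Taveira Blomenhofer (2023) works with positive semidefinite Gram matrices. Our Gram matrices are indefinite in general, and we recover them by nuclear norm minimization.

Section 2 sets up the model and derives the transform. Section 3 treats exact input. Section 4 gives the estimator and its guarantee for random grammars. Section 5 discusses limitations, and Appendix A contains the proofs of the theorems.

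## 2. Theme grammar model

There are $p$ *items* and $k$ hidden *categories*. A derivation uses three kinds of rules:

(a) the root produces categories $b,c$ with probability $B_{bc}$;

(b) category $a$ produces categories $b,c$ with probability $Q^a_{bc}$;

(c) category $a$ produces item $j$ with probability $\Lambda_{aj}$.

Nodes are expanded independently, and we assume that derivations terminate almost surely. The order of two children has no effect on the data, so we randomize it and take $B$ and every $Q^a$ to be symmetric. Erasing the categories leaves a *parse tree* $T$ with items at its leaves. The items below an internal node form a *theme*. We observe only the vector $O\in\mathbb N^p$ of item counts of $T$.

Write $Q(x,x')=(x^{\mathsf T}Q^ax')_{a\le k}$ and $Q_\xi=\sum_a\xi_aQ^a$. Put $v(j)=\Lambda e_j$ for a leaf, and $v(T)=Q\{v(T_1),v(T_2)\}$ for a subtree with branches $T_1,T_2$. A parse tree with branches $T_1,T_2$ then has probability

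$$P(T)=v(T_1)^{\mathsf T}B\,v(T_2).\tag{1}$$

Formula (1) makes sense for any real triple $(B,Q,\Lambda)$. For invertible $H$, it is unchanged by the change of basis

$$(B,Q,\Lambda)\mapsto\big(H^{\mathsf T}BH,\;H^{-1}Q(H\cdot,H\cdot),\;H^{-1}\Lambda\big).\tag{2}$$

We call such triples *equivalent*. If all rule probabilities are positive, every $H$ near $I$ with $H\mathbf 1=\mathbf 1$ gives another valid grammar. Our goal is therefore to find a triple equivalent to the true one. Such a triple determines the probability of every parse of every basket.

Conditioning on the first rule shows that $G(z)=\mathbb E\prod_jz_j^{O_j}$ satisfies

$$G(z)=g(\Lambda z),\qquad g(y)=x^{\mathsf T}Bx,\qquad x=y+Q(x,x),\tag{3}$$

where $x=x(y)$ is the power series solution with $x(0)=0$. Let $G_d$ and $g_d$ be the homogeneous parts of degree $d$. The coefficients of $G_d$ are the probabilities of the baskets of size $d$.

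A grammar has *full rank* if $B$ and $\Lambda$ have rank $k$. The matrix $\Lambda^{\mathsf T}B\Lambda$ of $G_2$ then reveals $k$ and the row space of $\Lambda$. Let the columns of $Z$ be any basis of this space, and apply (2) with $H=\Lambda Z$. In the new basis the lexical matrix is the pseudoinverse $Z^+$, the function $g(y)$ is $G(Zy)$, and the root matrix is the matrix of $g_2$. Only $Q$ remains unknown.

The connection between Legendre transforms and sums over trees is classical. Here it takes a particularly simple form.

*Proposition 1.* Let $B$ be non-singular. Let $y(\xi)$ be the power series solution of $\nabla g(y)=2\xi$ with $y(0)=0$, and put $h(\xi)=2\xi^{\mathsf T}y(\xi)-g\{y(\xi)\}$. Then

$$h(\xi)=\xi^{\mathsf T}(B+2Q_\xi)^{-1}\xi,\qquad x\{y(\xi)\}=(B+2Q_\xi)^{-1}\xi.\tag{4}$$

*Proof.* The substitution $y=x-Q(x,x)$ is invertible near 0, so it preserves stationary points. It turns $2\xi^{\mathsf T}y-g(y)$ into $2\xi^{\mathsf T}x-x^{\mathsf T}(B+2Q_\xi)x$. The stationary point and value of this quadratic function are given by (4). ∎

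## 3. Recovering the grammar from exact basket probabilities

### 3.1. Regular grammars

For vectors $\xi_0,\xi_1$ and $(r:s:t)\in\mathbb P^2(\mathbb C)$, put

$$\xi=t\xi_0+s\xi_1,\quad M=rB+2Q_\xi,\quad D=\det M,\quad N=\xi^{\mathsf T}\operatorname{adj}(M)\,\xi.\tag{5}$$

The forms $D$ and $N$ have degrees $k$ and $k+1$, and $h=N/D$ when $r=1$. We call their set $\mathcal C$ of common zeros the *contact set*. A full rank grammar is *regular* if, for some $\xi_0,\xi_1$, the contact set has exactly $k(k+1)/2$ points. This property is invariant under (2).

### 3.2. A stepwise reconstruction

Suppose that we can evaluate $G_2,\ldots,G_{2k+1}$ exactly at points of our choice.

*Step 1*: pass to a basis $Z$ as in Section 2, and draw independent standard Gaussian vectors $\xi_0,\ldots,\xi_k\in\mathbb R^k$.

*Step 2*: on each plane $\xi=t\xi_0+s\xi_a$, $1\le a\le k$, compute the Taylor expansion of $h$ up to degree $2k+1$. Solve linear equations for its denominator $D$ and numerator $N$.

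*Step 3*: on each plane, find the space of functions $F/D$, where $F$ is a form of degree $k$ that vanishes on $\mathcal C$ and at $(1:0:0)$.

*Step 4*: match these spaces along the common line $s=0$, and normalize by first derivatives. This gives $x=(B+2Q_\xi)^{-1}\xi$ on every plane.

*Step 5*: solve the linear equations $(B+2Q_\xi)x=\xi$ for $Q$.

*Theorem 1.*

(a) For every regular grammar, steps 1–5 return an equivalent triple with probability 1. The numbers of evaluations and arithmetic operations are polynomial in $p$.

(b) Suppose that a grammar with at most $k$ categories agrees with a regular $k$-category grammar on the probabilities of all baskets of size at most $2k+1$. Then the two are equivalent.

(c) Fix any set of allowed rules that contains, for each $a$, the rules $\text{root}\to aa$, $a\to aa$ and $a\to j_a$, with distinct items $j_a$. Almost every grammar on this set is regular. In particular, this holds when $p\ge k$ and all rules are allowed.

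The proof is in Appendix A.1. Theorem 1 says nothing about sensitivity to sampling error, to which we now turn.

## 4. Statistical inference from baskets with at most four items

### 4.1. What short baskets reveal

Put $q(y)=Q(y,y)$ and $\phi(y)=Q_{By}\,y$. Both are vectors of $k$ quadratic forms. Expanding (3) gives

$$g_3=2y^{\mathsf T}Bq=2y^{\mathsf T}\phi,\qquad \nabla g_3=2Bq+4\phi,\qquad g_4=q^{\mathsf T}Bq+4q^{\mathsf T}\phi.\tag{6}$$

Baskets of size at most three are not enough. Take $k\ge2$ and a full rank grammar in which all $Q^a_{bc}$ are positive and each category branches with probability less than $1/2$. Add to $q$ a small multiple of

$$(y_1-y_2)B^{-1}(y_2e_1-y_1e_2).$$

This preserves positivity, the branching probabilities $q(\mathbf 1)$, and the polynomials $g_2$ and $g_3$. It changes the law of the three-leaf trees, because these determine $Q$ through (1) once $B$ and $\Lambda$ are fixed.

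A fourth item supplies the missing information. By (6),

$$f:=\tfrac1{16}\nabla g_3^{\mathsf T}B^{-1}\nabla g_3-\tfrac14g_4=\phi^{\mathsf T}B^{-1}\phi.\tag{7}$$

Thus $f$, which is one quarter of the quartic term of $h(By)$, is an observable signed sum of $k$ squares.

Let $\mathcal S$ be the space of real symmetric $k\times k$ matrices, identified with quadratic forms. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_k$ for the $k$th singular value. A self-adjoint operator on $\mathcal S$ is an array $E_{ab,cd}$, and $R\otimes R'$ denotes the operator $X\mapsto\langle R',X\rangle R$. Let $\Pi$ be the orthogonal projection onto fully symmetric arrays, which we identify with quartic forms. Then (7) reads

$$f=\Pi W,\qquad W=\sum_{a,b}(B^{-1})_{ab}\,\phi_a\otimes\phi_b.$$

The operator $W$ has rank at most $k$, on a space of dimension $k(k+1)/2$.

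### 4.2. A convex estimator

Since rule probabilities are non-negative, one direction tends to dominate the moments. We choose a basis that shrinks it. Let $V$ be an orthonormal basis of the row space of $\Lambda$, and let $m$ be the unit vector proportional to $\Lambda^{\mathsf T}B\Lambda\mathbf 1$. For $0<\eta\le1$, set

$$Z=\{I-(1-\eta)mm^{\mathsf T}\}V.\tag{8}$$

From now on $\phi$, $f$ and $W$ refer to this basis. The estimator is as follows.

*Step 1*: estimate $G_2,G_3,G_4$ by empirical frequencies.

*Step 2*: estimate $V$ and $m$ from the $k$ leading singular vectors and the row sums of the matrix of $\hat G_2$. Form $\hat Z$ by (8). Put $\hat\Lambda=\hat Z^+$ and $\hat g_d(y)=\hat G_d(\hat Zy)$, read $\hat B$ from $\hat g_2$, and compute $\hat f$ from (7).

*Step 3*: minimize $\|\hat W\|_*$ subject to $\Pi\hat W=\hat f$. Let $\hat{\mathcal U}$ be the span of the $k$ leading singular vectors of $\hat W$.

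*Step 4*: fit $2y^{\mathsf T}\hat\phi=\hat g_3$ by least squares over $\hat\phi\in\hat{\mathcal U}^k$. Put $\hat Q(y,y)=\hat B^{-1}(\tfrac12\nabla\hat g_3-2\hat\phi)$.

Suppose that $\mathcal U=\operatorname{span}(\phi_1,\ldots,\phi_k)$ has dimension $k$. For a basis $R_1,\ldots,R_k$ of $\mathcal U$, write $W=\sum A_{ij}R_i\otimes R_j$. Let $S=\operatorname{sgn}(A)$ be obtained by replacing the eigenvalues of $A$ by their signs. We call the grammar *$\eta$-incoherent* if some such basis satisfies

(C1) $\|(\langle R_i,R_j\rangle)_{ij}-I\|\le\kappa$,

(C2) $\|\sum_ic_iR_i\|\le\mu|c|$ for all $c\in\mathbb R^k$,

(C3) $\sum_{i,j}\ell_j^{\mathsf T}R_iR_j\ell_i\ge-\kappa\sum_i|\ell_i|^2$ for all $\ell_1,\ldots,\ell_k\in\mathbb R^k$ and

(C4) $\|Y_0-\sum S_{ij}R_i\otimes R_j\|\le\kappa$ for some fully symmetric $Y_0$,

with $\kappa(1+\mu\sqrt k)\le c_0$. Here $c_0>0$ is a small absolute constant, fixed in Appendix A.2. The definition does not depend on the choice of $V$.

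*Theorem 2.* Fix $\rho<1/2$. Consider a full rank, $\eta$-incoherent grammar in which each category branches with probability at most $\rho$. Suppose that $\eta$, $\sigma_k(B)$, $\sigma_k(\Lambda)$ and $\sigma_k(W)$ are at least $\gamma$, and that $k,\eta,\gamma$ are given. For $\varepsilon,\delta\in(0,1)$, the estimator can be run with sample size and time

$$\operatorname{poly}(p,1/\gamma,1/\varepsilon)\log(2/\delta)$$

so that the following holds with probability at least $1-\delta$. The output is equivalent to a triple whose entries are within $\varepsilon$ of the true rule probabilities, and the values $\hat P(T)$ that it gives through (1) satisfy

$$\sum_T|\hat P(T)-P(T)|\le\varepsilon.$$

The proof is in Appendix A.2. The sum runs over trees of every size, although only short baskets are used.

### 4.3. Random grammars

Fix $\rho\in(0,1/2)$ and a non-degenerate law $\nu$ on $[0,\infty)$ with all moments finite. Give each ordered rule $a\to bc$ an independent weight from $\nu$. Normalize the weights of each category to have sum $\rho$, and symmetrize. We consider two choices for the other rules:

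(i) $B$ and $\Lambda$ are arbitrary non-random full rank rule matrices, with $\Lambda\mathbf 1=(1-\rho)\mathbf 1$ and condition numbers bounded by a constant;

(ii) $\nu$ has a bounded density, and the root and lexical rules also receive independent weights from $\nu$, normalized to have sum 1 for the root and $1-\rho$ for each category.

Exponential weights give uniform Dirichlet priors. Log-normal weights are those of the random language model of DeGiuli (2019).

*Theorem 3.* In either case there is a constant $C$ such that, with probability tending to 1 as $k\to\infty$, uniformly in $p\ge k$, the grammar satisfies the hypotheses of theorem 2 with $\eta=k^{-2}$ and $\gamma=p^{-C}$. Its tree law can then be learned to any accuracy $\varepsilon$ from scrambled baskets, with sample size and time polynomial in $p$ and $1/\varepsilon$.

The proof is in Appendix A.3. Dependence between the items of a dense random grammar can be weak, so it matters that $\varepsilon$ may be any inverse power of $p$.

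## 5. Discussion

For the grammars considered here, efficient learning of the hierarchy does not require word order. Baskets of size two fix a basis for the categories. Baskets of size three give about one third of the binary rule parameters, and, under incoherence, baskets of size four give the rest.

Several limitations remain. Both methods need full rank, and hence $k\le p$. Theorem 1 covers many sparse grammars, but it counts exact arithmetic operations and gives no polynomial sample bound. We have verified the hypotheses of theorem 2 only for dense random binary rules, and we have neither optimized the exponents nor run numerical experiments. The fitted triple may have negative entries. Finally, formula (1) scores a given parse quickly, but finding the best parse of a large basket is a separate computational problem.

## Appendix A

### A.1. Proof of theorem 1

*The contact set.* If $M$ has corank 1 and kernel vector $w$, symmetry gives $\operatorname{adj}(M)=cww^{\mathsf T}$ with $c\ne0$. Then $N=c(w^{\mathsf T}\xi)^2$, which vanishes exactly when $\xi$ is in the range of $M$. If the corank is at least 2, then $D=N=0$. Hence $\mathcal C$ is the set on which the $k\times(k+1)$ matrix $(M\mid\xi)$ has rank less than $k$. Up to sign, the maximal minors of this matrix are $D$ and the entries of $\operatorname{adj}(M)\xi$. Let $\mathcal I$ be the ideal that they generate in $\mathcal P=\mathbb C[r,s,t]$.

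When $\mathcal C$ is finite, the Hilbert–Burch theorem (Eisenbud (1995), theorem 20.15) gives an exact sequence

$$0\to\mathcal P(-k-1)^k\to\mathcal P(-k)^{k+1}\to\mathcal I\to0.$$

So the minors are linearly independent, and $\mathcal I$ is a saturated ideal defining a scheme of length $k(k+1)/2$. This scheme is reduced exactly when $\mathcal C$ has that many points. In that case $\mathcal I$ is the ideal of all forms vanishing on $\mathcal C$.

Call $(B,Q,\xi_0,\xi_1)$ *good* if the scheme is finite, reduced and disjoint from the line $s=0$. Goodness fails exactly when some point of the scheme has a non-zero tangent space or has $s=0$. This is a closed condition on the parameters and the point, and $\mathbb P^2$ is complete. Goodness is therefore Zariski open.

A regular grammar has a good pair $(\xi_0,\xi_1)$. Indeed, $(1:0:0)\notin\mathcal C$, so a linear change of $(s,t)$ moves the line $s=0$ off $\mathcal C$. Hence all the pairs $(\xi_0,\xi_a)$ in step 1 are almost surely good, and $\xi_1,\ldots,\xi_k$ is almost surely a basis.

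*Part (a).* On each plane, start at $y=0$ and iterate

$$y\leftarrow B^{-1}\Big\{\xi-\tfrac12\sum_{d=3}^{2k+1}\nabla g_d(y)\Big\},$$

discarding terms of degree above $2k$ in $(s,t)$. Each iteration fixes one more degree of $y(\xi)$. The compositions are bivariate polynomials of degree at most $4k^2$, so they can be interpolated from polynomially many gradient values. Each gradient value is found by univariate interpolation of $g_d$. Since $\nabla h=2y$, Euler's identity gives $h_d=(2/d)\xi^{\mathsf T}y_{d-1}$ for the homogeneous parts. We thus obtain $h$ up to degree $2k+1$.

Next solve for a non-zero pair of polynomials $D',N'$ in $(s,t)$, of degrees at most $k$ and $k+1$, such that $D'h-N'$ has no terms of degree at most $2k+1$. The pair $(D,N)$ at $r=1$ is one solution. For any solution, $D'N-N'D$ has degree at most $2k+1$ and has no terms of those degrees, so it is 0. The forms $D$ and $N$ are coprime because $\mathcal C$ is finite. After homogenizing, $(D',N')$ is therefore a scalar multiple of $(D,N)$. This completes step 2.

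For step 3, put $s=1$. There are no common zeros at infinity, so $\mathcal A=\mathbb R[r,t]/(D,N)$ has dimension $k(k+1)$, and its multiplication table is obtained by linear algebra on multiples of $D$ and $N$ of degree $O(k)$ (Cox *et al.* (2005), chapters 2 and 3). The trace of multiplication by a polynomial is the sum of its values on $\mathcal C$, weighted by the positive multiplicities. Hence $F$ vanishes on $\mathcal C$ if and only if $FF'$ has trace 0 for every $F'\in\mathcal A$. These are linear equations in $F$.

Their solutions of degree $k$ are the linear combinations of the maximal minors. At $(1:0:0)$ the entries of $\operatorname{adj}(M)\xi$ vanish and $D$ does not. Step 3 therefore returns the span of the $k$ components of $x=\operatorname{adj}(M)\xi/D$.

These components remain linearly independent on $s=0$. For if $F\in\mathcal I$ has degree $k$ and $F=sF'$, then $F'$ vanishes on $\mathcal C$ and has degree $k-1$, so $F'=0$.

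Now choose a basis for the restrictions to the common line $s=0$. It equals $Lx$ for an unknown invertible matrix $L$, and its unique extension within each of the spaces from step 3 is again $Lx$. On plane $a$, the $s$-derivative of this extension at the origin is $LB^{-1}\xi_a$. These $k$ vectors determine $L$, and hence $x$. This is step 4.

Two solutions in step 5 differ by matrices $\Delta_0,\Delta_a$ with $(t\Delta_0+s\Delta_a)x=0$. Setting $s=0$ and using linear independence gives $\Delta_0=0$, and then $\Delta_a=0$. So all $Q_{\xi_a}$, and hence $Q$, are determined. Every linear system above has polynomial size, and $k\le p$.

*Part (b).* The second grammar has the same $G_2$, of rank $k$, so it has $k$ categories and full rank. In the basis $Z$, its forms (5) solve the same linear system as $(D,N)$. It thus has the same contact sets, and the same pairs are good for it. By part (a), the output is equivalent to both grammars.

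*Part (c).* Take $B=I$ and $Q^a=\frac12e_ae_a^{\mathsf T}$. Then $M$ is diagonal with entries $r+e_a^{\mathsf T}\xi$. The matrix $(M\mid\xi)$ loses rank exactly at the pairwise intersections of the $k+1$ lines $r=0$ and $r+e_a^{\mathsf T}\xi=0$. For generic $\xi_0,\xi_1$ these are $k(k+1)/2$ distinct points.

By openness, the contact condition holds outside a proper algebraic subset of the linear space of pairs $(B,Q)$ supported on the allowed rules. It is unaffected by rescaling $B$, and $Q$ ranges over a set with non-empty interior because the lexical rules absorb the remaining probability. Finally, $\det B$ and the minor of $\Lambda$ on columns $j_1,\ldots,j_k$ are not identically 0. ∎

### A.2. Proof of theorem 2

We use a dual certificate, as in Candès and Recht (2009). In this section $C$ denotes absolute constants, and $c_0$ is taken small enough for each inequality below.

Define $(\Gamma E)_{ab,cd}=E_{ac,bd}+E_{ad,bc}$, so that $3\Pi=I+\Gamma$. Write $R\odot X=(R\otimes X+X\otimes R)/2$. For $U\in\mathcal S$,

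$$\{\Gamma(R\odot X)\}(U)=RUX+XUR.\tag{9}$$

*Two estimates.* Let $P_0$ be the orthogonal projection onto $\mathcal U$, and put $E_\perp=(I-P_0)E(I-P_0)$. Let $\mathbb T$ be the space of self-adjoint $E$ with $E_\perp=0$, and let $P_{\mathbb T}E=E-E_\perp$.

Every $E\in\mathbb T$ can be written as $\sum_iR_i\odot X_i$ with $\sum_i\|X_i\|_F^2\le4\|E\|_F^2$. For an orthonormal basis, the choice $X_i=(2I-P_0)ER_i$ gives this with constant 2, and (C1) changes the constant by a factor of at most $(1-\kappa)^{-1}$. Applying (C3) to the columns of the $X_i$ gives

$$\langle E,\Gamma E\rangle=2\sum_{i,j}\operatorname{tr}(X_jR_iR_jX_i)\ge-8\kappa\|E\|_F^2.$$

Condition (C2) says that $\sum_i(u^{\mathsf T}R_iu')^2\le\mu^2|u|^2|u'|^2$. Summing over columns gives $\sum_i\|U'R_iU\|_F^2\le\mu^2\|U\|_F^2\|U'\|_F^2$ for $U,U'\in\mathcal S$. With (9) and the Cauchy–Schwarz inequality, we conclude that

$$\langle E,(I+\Gamma)E\rangle\ge\tfrac12\|E\|_F^2,\qquad \|\Gamma E\|\le4\mu\|E\|_F\qquad(E\in\mathbb T).\tag{10}$$

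*The sign of $W$.* Put $E_0=\operatorname{sgn}(W)$ and $\tilde E=\sum S_{ij}R_i\otimes R_j$. Let $L$ be the positive square root of the Gram matrix in (C1). In a suitable orthonormal basis of $\mathcal U$, the matrices of $E_0$ and $\tilde E$ are $\operatorname{sgn}(LAL)$ and $LSL$.

We compare them by a relative perturbation argument (see Li (1997)). Let $u$ and $u'$ be eigenvectors of $A$ and $LAL$, with eigenvalues $\lambda$ and $\lambda'$. Then $\lambda'u'^{\mathsf T}L^{-1}u=\lambda u'^{\mathsf T}Lu$. If the eigenvalues have opposite signs, this implies

$$|u'^{\mathsf T}u|\le|u'^{\mathsf T}(L-I)u|+|u'^{\mathsf T}(L^{-1}-I)u|.$$

The quantity $u'^{\mathsf T}\{\operatorname{sgn}(LAL)-S\}u$ is $\pm2u'^{\mathsf T}u$ in this case, and 0 otherwise. Summing squares over orthonormal eigenbases, and using $\|L^{\pm1}-I\|_F\le C\kappa\sqrt k$, we obtain $\|E_0-\tilde E\|_F\le C\kappa\sqrt k$.

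*The certificate.* By (C4), $\|P_{\mathbb T}(Y_0-\tilde E)\|_F\le\kappa\sqrt{2k}$. By (10), there is therefore $E_1\in\mathbb T$ with

$$P_{\mathbb T}(I+\Gamma)E_1=E_0-P_{\mathbb T}Y_0,\qquad\|E_1\|_F\le C\kappa\sqrt k.$$

The array $Y=Y_0+(I+\Gamma)E_1$ is fully symmetric. It satisfies $P_{\mathbb T}Y=E_0$ and

$$\|Y_\perp\|\le\kappa+4\mu\|E_1\|_F\le\tfrac12.$$

In particular $\|Y\|\le1$ and $\|Y\|_F\le k$.

*Stability of step 3.* Suppose that $\|\hat f-f\|_F\le e$ and that the minimum is attained to within $e$. Put $\Delta=\hat W-W$. Since $W+\hat f-f$ is feasible, the subgradient inequality for the nuclear norm gives

$$(k+1)e\ge\langle E_0,\Delta\rangle+\|\Delta_\perp\|_*\ge\langle Y,\Pi\Delta\rangle+\tfrac12\|\Delta_\perp\|_*\ge-ke+\tfrac12\|\Delta_\perp\|_*.$$

So $\|\Delta_\perp\|_*\le6ke$. By (10), $\|P_{\mathbb T}\Delta\|_F\le\sqrt6\,\|\Pi P_{\mathbb T}\Delta\|_F\le\sqrt6(e+6ke)$. Hence

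$$\|\hat W-W\|_F\le Cke.\tag{11}$$

The ellipsoid method solves this convex problem to the required accuracy in polynomial time.

*Stability of step 4.* An element of $\mathcal U^k$ is an array $\sum_i\ell_i\otimes R_i$. Its full symmetrization has squared norm

$$\tfrac13\sum_{i,j}\langle R_i,R_j\rangle\ell_i^{\mathsf T}\ell_j+\tfrac23\sum_{i,j}\ell_j^{\mathsf T}R_iR_j\ell_i\ge(\tfrac13-\kappa)\sum_i|\ell_i|^2.$$

So the map $\phi\mapsto y^{\mathsf T}\phi$ on $\mathcal U^k$ has smallest singular value bounded below by an absolute constant. The same holds on $\hat{\mathcal U}^k$ when the two subspaces are close.

*Sampling error.* With exact input, (6) and (11) show that the estimator returns the true grammar in the basis $Z$. We have

$$\sigma_k(\Lambda^{\mathsf T}B\Lambda)\ge\gamma^3,\quad|\Lambda^{\mathsf T}B\Lambda\mathbf 1|\ge\gamma^2/2,\quad\sigma_k(Z)\ge\gamma,\quad\sigma_k(W)\ge\gamma.$$

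Thus every spectral gap, normalizing factor and inverted singular value in the procedure is at least a fixed power of $\gamma/2$. All norms are at most $\operatorname{poly}(p/\gamma)$. Choose the orthonormal basis $V$ closest to $\hat V$. The standard perturbation bounds for singular subspaces and inverses, together with the two stability estimates, now show that a sufficiently small error $e$ in the basket probabilities gives an output error of at most $\operatorname{poly}(p/\gamma)e$. This remains true after changing back to the true basis, because $\sigma_k(\Lambda Z)\ge\gamma^2$. By Hoeffding's inequality, $Ce^{-2}\log(2p/\delta)$ baskets estimate all $O(p^4)$ probabilities to within $e$, with probability at least $1-\delta$.

*The tree law.* In the true basis, let $\beta$ bound the entrywise $\ell_1$-error of $B$, of each $Q^a$ and of each row of $\Lambda$. Define $\bar P$ by (1), with each true weight increased by the absolute value of its error. Expanding the products gives $|\hat P(T)-P(T)|\le\bar P(T)-P(T)$.

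Let $\rho_a\le\rho$ be the branching probability of category $a$. For small $\beta$ and $\omega=C_\rho\beta$, with $C_\rho$ depending only on $\rho$,

$$1-\rho_a+\beta+(\rho_a+\beta)(1+\omega)^2\le1+\omega.$$

By induction on height, the increased weights give each category a total tree weight of at most $1+\omega$. Hence

$$\sum_T|\hat P(T)-P(T)|\le(1+\beta)(1+\omega)^2-1.$$

Taking $\beta$ to be a small multiple of $\varepsilon$ completes the proof. ∎

### A.3. Proof of theorem 3

Rescale $\nu$ to have mean 1, and let $\sigma^2$ be its variance. Write $X\lesssim X'$ if $\Pr(X\le k^eX')\to1$ for every $e>0$. All bounds are uniform in $p\ge k$. In this section $B,Q,\Lambda$ refer to the original categories. We shall prove (C1)–(C4) with $\kappa,\mu\lesssim k^{-1/2}$.

*The root and lexical matrices.* Write $\Lambda Z=H_0+\eta H_1$, where $H_0=\Lambda(I-mm^{\mathsf T})V$, and put $K_0=BH_0$. Because $\Lambda\mathbf 1=(1-\rho)\mathbf 1$, the definition of $m$ gives $\mathbf 1^{\mathsf T}K_0=0$. We claim that

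$$k\|H_0\|^2\lesssim\|H_0\|_F^2,\quad k\|K_0\|^2\lesssim\|K_0\|_F^2,\quad\|H_1\|\lesssim k\|H_0\|,\quad\|BH_1\|\lesssim k\|K_0\|.\tag{12}$$

In case (i) this follows directly from the bounded condition numbers.

In case (ii), since (12) is scale invariant, we may rescale so that

$$\Lambda=p^{-1/2}u\mathbf 1^{\mathsf T}+M_1,\qquad B=k^{-1/2}\mathbf 1\mathbf 1^{\mathsf T}+M_2.$$

Here $u$ collects the row normalizing factors, and $\max_a|u_a-1|\to0$ in probability by a fourth-moment bound. The matrix $M_1$ is $p^{-1/2}\operatorname{diag}(u)$ times the centred lexical weights, and $M_2$ is $k^{-1/2}$ times the symmetrized centred root weights.

A $k\times p$ matrix of independent centred entries with bounded fourth moments has expected norm $O(\sqrt k+\sqrt p)$ (Latała, 2005). So $\|M_1\|$ and $\|M_2\|$ are $O_P(1)$. Also $\|M_1\|_F^2/k\to\sigma^2$. Given $M_1$, the non-negative quadratic form $\|M_2M_1\|_F^2$ has mean $\sigma^2(k+1)\|M_1\|_F^2/(2k)$, and its variance is at most $O(\|M_1\|^2)$ times its mean. It is therefore of order $k$ as well.

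For a unit vector $z\perp m$, the vector $\Lambda z=cu+M_1z$ is orthogonal to $B\mathbf 1$. The angle between $u$ and $B\mathbf 1$ tends to 0, so $|cu|\le2|M_1z|$. Thus $\|H_0\|=O_P(1)$. Since $\mathbf 1^{\mathsf T}K_0=0$, we have $K_0=(I-\mathbf 1\mathbf 1^{\mathsf T}/k)M_2H_0$, and so $\|K_0\|=O_P(1)$.

The matrices $H_0V^{\mathsf T}-M_1$ and $K_0V^{\mathsf T}-M_2M_1$ have rank at most 3 and norm $O_P(1)$. Hence $\|H_0\|_F^2$ and $\|K_0\|_F^2$ are of order $k$. Finally $\|\Lambda\|$ and $\|B\|$ are $O_P(\sqrt k)$. This proves (12), and we return to the original scaling.

*An idealized basis.* Condition on $B$ and $\Lambda$. Put $H=H_0/\|H_0\|$, $K=K_0/\|K_0\|$ and

$$\mathcal L(X)=K^{\mathsf T}XH+H^{\mathsf T}X^{\mathsf T}K.$$

Write the binary weights as $1+\sigma\epsilon_{abc}$, and define

$$(X_i)_{ab}=\epsilon_{aib}+\epsilon_{abi},\qquad R_i^0=k^{-1}\mathcal L(X_i).$$

Let $d_a=k^2/\sum_{b,c}(1+\sigma\epsilon_{abc})$, so that $|d-\mathbf 1|\lesssim k^{-1/2}$. With $J=\mathbf 1\mathbf 1^{\mathsf T}$,

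$$(Q^a_{ib})_{ab}=\tfrac12\rho\sigma k^{-2}\operatorname{diag}(d)(2J/\sigma+X_i).$$

Put $c_*=\rho\sigma\|H_0\|\|K_0\|/(4k)$, and let $c_*R_i$ be the matrix of the quadratic form $y\mapsto(Q_{B\Lambda Zy}\Lambda Zy)_i$. By (2), these forms span $\mathcal U$, and

$$W=c_*^2\sum_{i,j}(B^{-1})_{ij}R_i\otimes R_j.\tag{13}$$

Thus $S=\operatorname{sgn}(B)$, which is independent of $\epsilon$.

The mean term $J$ drops out of $\mathcal L$, because $K^{\mathsf T}J=0$. The remaining differences between $R_i$ and $R_i^0$ come from $d-\mathbf 1$ and from $\eta$. Since $\max|\epsilon_{abc}|\lesssim1$, the matrices $\operatorname{diag}(d-\mathbf 1)(2J/\sigma+X_i)$ have combined Frobenius norm $\lesssim k^{1/2}$. By (12), the terms in $\eta=k^{-2}$ change $H$ and $K$ by $\lesssim k^{-1}$ in operator norm, and they multiply matrices of combined Frobenius norm $\lesssim k^{3/2}$. Therefore

$$\theta:=\Big(\sum_i\|R_i-R_i^0\|_F^2\Big)^{1/2}\lesssim k^{-1/2}.\tag{14}$$

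*Expectations.* Put $\Phi=K^{\mathsf T}K$, $\Psi=H^{\mathsf T}H$ and $h_i=H^{\mathsf T}e_i$. We have

$$\mathbb E(X_i)_{ab}(X_j)_{a'b'}=2\delta_{aa'}(\delta_{ij}\delta_{bb'}+\delta_{ib'}\delta_{jb}).$$

For $U\in\mathcal S$, expansion gives

$$\mathbb E(R_i^0UR_j^0)=2k^{-2}\,\Theta(\delta_{ij}\Psi+h_jh_i^{\mathsf T},U),\tag{15}$$

where

$$\Theta(N,U)=\Phi UN+NU\Phi+\operatorname{tr}(NU)\Phi+\operatorname{tr}(\Phi U)N.$$

We draw three consequences.

(a) Take $U=I$ and take traces. The expected Gram matrix is within $O(1/k)$ of $\tau I$ in operator norm, where $\tau=4k^{-2}\{\operatorname{tr}(\Phi\Psi)+\operatorname{tr}\Phi\operatorname{tr}\Psi\}$. We have $\tau\le8$, and $1/\tau\lesssim1$ by (12).

(b) In the expectation of the form in (C3), the terms with $\delta_{ij}$ contribute at least $-8k^{-1}\sum|\ell_i|^2$. The other terms contribute $2k^{-2}$ times

$$2\Big(\sum_j\ell_j^{\mathsf T}\Phi h_j\Big)\Big(\sum_ih_i^{\mathsf T}\ell_i\Big)+\sum_{i,j}(h_i^{\mathsf T}h_j)\,\ell_j^{\mathsf T}\Phi\ell_i+\operatorname{tr}\Phi\,\Big(\sum_ih_i^{\mathsf T}\ell_i\Big)^2.$$

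The first term is at least $-2k\sum|\ell_i|^2$, and the other two are non-negative. The expectation is thus at least $-12k^{-1}\sum|\ell_i|^2$.

(c) Put $\tilde E^0=\sum S_{ij}R_i^0\otimes R_j^0$ and $N=\operatorname{tr}(S)\Psi+H^{\mathsf T}SH$, so that $\|N\|\le k+1$. With $F=8k^{-2}\Phi\odot N$, equations (9) and (15) give

$$\mathbb E\,\Gamma\tilde E^0=4k^{-2}\Theta(N,\cdot)=(I+\Gamma)F-4k^{-2}\Gamma(\Phi\odot N).$$

By (9), the last term has operator norm $O(1/k)$.

*Fluctuations.* Let $\Omega(\epsilon,\epsilon)=\sum_{\alpha,\beta}\epsilon_\alpha\epsilon_\beta\Omega_{\alpha\beta}$ take values in a normed space. For independent standard Gaussian arrays $\zeta,\zeta'$, we claim that

$$\mathbb E\|\Omega(\epsilon,\epsilon)-\mathbb E\Omega(\epsilon,\epsilon)\|\le k^{o(1)}\,\mathbb E\|\Omega(\zeta,\zeta')\|.\tag{16}$$

We use the standard decoupling, symmetrization and contraction inequalities (Vershynin (2018), chapter 6). Decoupling bounds the expected norm of the off-diagonal part by $4\mathbb E\|\Omega(\epsilon,\epsilon')\|$, where $\epsilon'$ is an independent copy. Symmetrization and contraction replace each array by independent signs, at a cost of $2\mathbb E\max|\epsilon_\alpha|=k^{o(1)}$.

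Likewise, the centred diagonal part is bounded by $k^{o(1)}\mathbb E\|\sum r_\alpha\Omega_{\alpha\alpha}\|$ for independent signs $r_\alpha$. The last expectation is at most $\mathbb E\|\Omega(r,r')\|$, as we see by conditioning on all the products $r_\alpha r'_\alpha$. Jensen's inequality then replaces signs by Gaussian variables at a constant cost. This proves (16).

Apply (16) to the Gram matrix, to the block matrix $\sum e_je_i^{\mathsf T}\otimes R_i^0R_j^0$ of the form in (C3), and to $\Gamma\tilde E^0$. Split each $X_i$ and each value of $\mathcal L$ into its two summands, and discard outer factors of norm at most 1. Each expression becomes $k^{-2}$ times a bounded number of terms, of the respective forms

$$(\langle U_i,\mathcal MU_j'\rangle)_{ij},\qquad\sum_{i,j}e_je_i^{\mathsf T}\otimes U_iLU_j',\qquad\sum_iU_i\otimes U_i'.$$

Here $\otimes$ is the Kronecker product, and the $U_i,U_j'$ are independent $k\times k$ matrices of standard Gaussian entries. The linear map $\mathcal M$ on matrices and the matrix $L$ have norm at most 1. In the third form we used the orthogonality of $S$.

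A centred Gaussian matrix $X$, with dimensions polynomial in $k$, satisfies

$$\mathbb E\|X\|\le C(v\log k)^{1/2},\qquad v=\max(\|\mathbb EXX^{\mathsf T}\|,\|\mathbb EX^{\mathsf T}X\|)$$

(Tropp (2015), theorem 4.1.1). Given the $U_j'$, direct computation shows that each of the three forms has

$$v\le k\max\Big\{\|(\langle U_j',U_l'\rangle)_{jl}\|,\ \Big\|\sum_jU_j'^{\mathsf T}U_j'\Big\|,\ \Big\|\sum_jU_j'U_j'^{\mathsf T}\Big\|\Big\}.$$

Each norm on the right is the squared norm of a $k\times k^2$ standard Gaussian matrix, and so has mean $O(k^2)$. All three fluctuations are therefore $\lesssim k^{-1/2}$.

For (C2), the supremum of a standard Gaussian trilinear form over three unit spheres in $\mathbb R^k$ has mean $O(\sqrt k)$, by a net argument. Symmetrization and contraction give $\sup_{|c|=1}\|\sum c_iR_i^0\|\lesssim k^{-1/2}$.

*Return to the true basis.* By (14), both $(R_i)$ and $(R_i^0)$ satisfy (C2) with a common $\mu\lesssim k^{-1/2}$. Passing from $R_i^0$ to $R_i$ changes the Gram matrix by $O(\theta)$. It changes the block matrix by at most $2\mu\theta\sqrt k$ in Frobenius norm. By (9) and the orthogonality of $S$, it changes $\Gamma\tilde E^0$ by at most $4\mu\theta\sqrt k$ in operator norm. All these quantities are $\lesssim k^{-1/2}$.

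With $\tilde E=\sum S_{ij}R_i\otimes R_j$, the array $Y_0=(I+\Gamma)(\tilde E-F)$ is fully symmetric, and by (c)

$$\|Y_0-\tilde E\|=\|\Gamma\tilde E-(I+\Gamma)F\|\lesssim k^{-1/2}.$$

The basis $R_i/\sqrt\tau$ and the array $Y_0/\tau$ thus satisfy (C1)–(C4) with $\kappa,\mu\lesssim k^{-1/2}$. Hence $\kappa(1+\mu\sqrt k)\to0$ in probability.

*Conditioning.* In case (i), $\sigma_k(B)\ge c/k$ and $\sigma_k(\Lambda)\ge c/\sqrt p$ for a constant $c>0$.

In case (ii) we use Wegner's (1981) estimate. If the diagonal entries of a symmetric $k\times k$ matrix are independent, have bounded densities and are independent of the other entries, then the probability of an eigenvalue in $[-t,t]$ is $O(kt)$. So the unnormalized root matrix has smallest singular value at least $k^{-2}$, with probability tending to 1.

Now take the first $k$ columns of the unnormalized lexical matrix. A unit normal to any $k-1$ rows has a coordinate of size at least $k^{-1/2}$. By the density bound, the remaining row is within $k^{-2}$ of their span with probability $O(k^{-3/2})$. A union bound shows that the smallest singular value is at least $k^{-5/2}$, with probability tending to 1.

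In both cases, $\sigma_k(B)$ and $\sigma_k(\Lambda)$ are therefore at least a fixed inverse power of $p$, and so is $c_*$. Since $\|B\|\le1$, equation (13) gives $\sigma_k(W)\ge c_*^2\tau(1-\kappa)\ge p^{-C}$. ∎
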